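\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{as}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oc}{\omega_{\mathrm{c}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{On the limits of semiglobal stabilization and forwarding for a flexible beam on a rotating joint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A speed limit is established for a nonlinear model of a viscously damped beam on a rotating joint. Against any causal controller, some distributed load of size $\eps$ restricts the long-run mean angular speed to $O(\log^2(\Lambda/\eps))$, as long as the deflection and the angular velocity stay below $\Lambda$. The exponent $2$ is optimal. This is applied to input-to-state stability (ISS) on the ball of radius $R$, for Lyapunov functionals whose quadratic bounds, gradient bound and input gain do not depend on $R$. In that class, no locally Lipschitz torque feedback gives a decay rate of larger order than $(\log R)^2/R$, and the map used in the forwarding design is never globally Lipschitz. The feedback of Vanspranghe, Brivadis and Paunonen has a rate of exact order $R^{-2}$ in the same sense, and it makes the beam neither ISS nor globally exponentially stable. One additional cubic term gives ISS and the rate $R^{-1}$.
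\end{abstract}

\section{Introduction}

Forwarding stabilizes a cascade by means of an invariant graph of the uncontrolled dynamics. It was introduced for ordinary differential equations in \cite{MP96} and carried over to nonlinear contraction semigroups in \cite{VB23}. Vanspranghe, Brivadis and Paunonen \cite{VBP23} then removed the contraction hypothesis for semilinear systems. They require a strict input-to-state stability (ISS) inequality only on bounded sets, with a Lyapunov functional and a decay rate that may depend on the set. Their application is a nonlinear model of a beam on a rotating joint \cite{Mor91}. They construct a pre-stabilizing torque for it and obtain a forwarding loop that is globally asymptotically stable and locally exponentially stable.

This leaves two questions. First, the restriction to bounded sets could come from the Lyapunov functional, from the torque, or from the plant. Second, the extension to disturbances indicated in \cite[Remark 3]{VBP23} needs the map $\M$ defining the invariant graph to be globally Lipschitz, and it is not known whether this can be arranged for the beam.

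In this paper, we show that the obstruction lies in the plant, and we measure it. The main result is a speed limit for all causal controllers: a suitable load of size $\eps$ restricts the long-run mean speed of the joint to $O(\log^2(\Lambda/\eps))$ while the deflection and the angular velocity stay below $\Lambda$. The exponent $2$ cannot be lowered. For ISS Lyapunov functionals with constants independent of $R$, in the sense of Assumption~\ref{as:ISS} below, we then obtain the following orders for the best decay rate on the ball of large radius $R$.
\begin{center}
\begin{tabular}{lcc}
Pre-stabilizing torque & At least & At most \\ \hline
The torque of \cite{VBP23} & $R^{-2}$ & $R^{-2}$ \\
The best locally Lipschitz feedback & $R^{-1}$ & $R^{-1}\log^2 R$
\end{tabular}
\end{center}
Under the same assumption, the Lipschitz constant of $\M$ on that ball is at least of order $R/\log^2 R$. We also show that with the torque of \cite{VBP23} a bounded input can drive the energy to infinity, and that the forwarding loop is not globally exponentially stable even without disturbances.

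Critical speeds are classical for a different structure, in which the beam lies along the axis of rotation \cite{BL87,XB93,CA98,ABC16}. There, the angular acceleration does not act on the beam, and the stabilization results concern speeds below the first natural frequency. In the planar model considered here, arbitrarily high speeds can be sustained under small enough loads. The limit is therefore one of robustness, closer to the peaking phenomenon \cite{SK91}. We know of no earlier bound of this kind for the model. Our load is chosen by orthogonality to Krylov spaces, an idea borrowed from complexity lower bounds in optimization \cite{NY83}. The closest precedent for the failure of ISS is the rigid manipulator of Angeli, Sontag and Wang \cite{ASW00}, in which centrifugal forces also turn a bounded input into an unbounded state; see also \cite{Ang99}. For ISS in infinite dimensions we refer to \cite{MP20}.

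\paragraph*{Organization of the paper}
Section~\ref{sec:model} describes the model. The speed limit and its optimality are proved in Section~\ref{sec:speed}. Section~\ref{sec:rate} deals with decay rates and the map $\M$, and Section~\ref{sec:orig} with the design of \cite{VBP23}. One construction is carried out in Appendix~\ref{sec:app}.

\paragraph*{Notation}
The norm and scalar product of $H \triangleq L^2(0,L)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The open ball of radius $R$ around $0$ in the state space is $\B_R$. Locally Lipschitz means Lipschitz on bounded sets, and $\d V$ is the Fr\'echet differential of $V$. The letters $c$ and $C$ denote positive constants that depend only on the length $L$, the damping $\lambda$ and any parameter shown as a subscript. They may change from line to line. We write $f\asymp g$ for $cg\leq f\leq Cg$.

\section{The rotating beam}\label{sec:model}

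Fix $L,\lambda>0$. We take the normalized model of \cite[Section 5]{VBP23}, with reference angle $0$, and add a distributed load $d$:
\begin{subequations}\label{eq:beam}
\begin{align}
& w_{tt} + \lambda w_t + w_{\xi\xi\xi\xi} + \xi\ddot\theta - \dot\theta^2 w = d, \\
& \ddot\theta(t) = w_{\xi\xi}(0,t) + \tau(t), \label{eq:hub}\\
& w(0,t) = w_\xi(0,t) = w_{\xi\xi}(L,t) = w_{\xi\xi\xi}(L,t) = 0.
\end{align}
\end{subequations}
Here $w$ is the deflection, $\theta$ the angle and $\tau$ the torque. Let $b(\xi)\triangleq\xi$, $\omega\triangleq\dot\theta$ and $p\triangleq\dot w+\omega b$. The state $x=[w,\theta,p,\omega]$ lies in
\[
X\triangleq\{w\in H^2(0,L): w(0)=w_\xi(0)=0\}\times\R\times H\times\R,
\qquad
\|x\|_X^2\triangleq\|w_{\xi\xi}\|^2+\theta^2+\|p\|^2+\omega^2 .
\]
This is the energy space of \cite{VBP23}, where $v=w+\theta b$ is used in place of $w$.

Let $\A=\partial_\xi^4$ on $H$ with the boundary conditions above, and let $(e_n)_{n\geq1}$ be an orthonormal basis of eigenfunctions. The eigenvalues are simple and equal $\mu_n=(k_n/L)^4$, where $k_n=(n-1/2)\pi+o(1)$ are the positive roots of $1+\cos k\cosh k=0$. We write $w_n=\langle w,e_n\rangle$, and likewise for other elements of $H$. With a suitable choice of signs,
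\begin{equation}\label{eq:spec}
\mu_n\asymp n^4,\qquad |\mu_m-\mu_n|\geq c|m-n|\max\{m,n\}^3,\qquad b_n=\frac{2}{\sqrt{L\mu_n}} .
\end{equation}
To obtain the last formula, note that $\mu_nb_n=e_n''(0)$ by integration by parts. The function $\mu_ne_n^2-2e_n'e_n'''+(e_n'')^2$ is constant, equals $e_n''(0)^2$ at $0$, and has integral $4\mu_n$. We set $\oc\triangleq\sqrt{\mu_1}$.

A \emph{trajectory} with load $d$ is a map $x\in\C([0,T^*),X)$ such that
\begin{equation}\label{eq:modal}
\dot\theta=\omega,\qquad \dot w_n=p_n-b_n\omega,\qquad \dot p_n=(\omega^2-\mu_n)w_n-\lambda\dot w_n+d_n,\qquad n\geq1 .
\end{equation}
It solves \eqref{eq:beam} with torque $\tau$ if, in addition, $J\triangleq\omega+\langle b,p\rangle$ satisfies
\begin{equation}\label{eq:J}
\dot J=\tau+\langle b,\omega^2w-\lambda\dot w+d\rangle .
\end{equation}
These equations are the variational form of \eqref{eq:beam} in the variables $[v,\theta]$, tested against the pairs $[e_n,0]$ and $[b,1]$. Those pairs span a dense subspace, so the equations characterize mild solutions. If $\omega$ is locally absolutely continuous, \eqref{eq:modal} reads
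\begin{equation}\label{eq:second}
\ddot w_n+\lambda\dot w_n+(\mu_n-\omega^2)w_n=d_n-b_n\dot\omega .
\end{equation}

We shall use the standard estimate for a damped oscillator. If $\mu\geq\mu_*>0$ and $\ddot y+\lambda\dot y+\mu y=g$ with $y(0)=\dot y(0)=0$, then
\begin{equation}\label{eq:osc}
\sqrt\mu\,|y(t)|+|\dot y(t)|\leq C_{\mu_*}\int_0^te^{-c_{\mu_*}(t-s)}|g(s)|\,\d s .
\end{equation}
It follows by differentiating $\dot y^2+\mu y^2+\delta y\dot y$, with $\delta>0$ small and independent of $\mu$.

\section{A speed limit for all controllers}\label{sec:speed}

Fix an initial state. A \emph{causal controller} is a rule that assigns to each piecewise constant load $d:\R^+\to H$ a trajectory on some interval $[0,T^*(d))$, subject to the following condition. If two loads agree on $[0,t)$ and one of the trajectories exists at time $t$, then so does the other, and they agree on $[0,t]$. This covers every well-posed static, dynamic or time-varying feedback. The controller may know the full state and the past load, and there is no constraint on the torque.

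\begin{theo}[Speed limit]\label{th:speed}
Let $\Lambda\geq1$, $0<\eps\leq1$ and $\ell\triangleq1+\log(\Lambda/\eps)$. For every initial state and every causal controller, there is a piecewise constant load with $\sup_t\|d(t)\|\leq\eps$ that has the following property. If $T<T^*(d)$ and
\begin{equation}\label{eq:bounds}
\|w(t)\|\leq\Lambda,\qquad|\omega(t)|\leq\Lambda
\end{equation}
for all $t\in[0,T]$, then
\begin{equation}\label{eq:speed}
\int_0^T|\omega(t)|\,\d t\leq C(\ell+\ell^2T).
\end{equation}
\end{theo}

Fast rotation destabilizes many modes at nearly the same rate. The next lemma provides a combination of modes that a load can excite and on which the angular acceleration has almost no effect for a short time.

\begin{lem}\label{lem:test}
There is $C_1\geq1$ such that for all $N\geq1$ and $g_1,g_2,g_3\in H$ one can find $\psi,\chi$ in the span of $e_1,\dots,e_{4N}$ with $\|\psi\|\leq2\sqrt N$, $\|\chi\|\leq C_1^N$ and
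\[
\langle g_i,\A^j\psi\rangle=0,\qquad\langle\chi,\A^j\psi\rangle=\delta_{j0},\qquad 1\leq i\leq3,\quad 0\leq j<N .
\]
\end{lem}

\begin{proof}
The conditions involving the $g_i$ define a subspace of $\R^{4N}$ of dimension at least $N$. Let $(\psi_n)$ be an extreme point of its intersection with $[-1,1]^{4N}$. At least $N$ coordinates of $\psi$ equal $\pm1$. Otherwise a nonzero vector of the subspace would vanish at all such coordinates, and $\psi$ could be moved in both directions along it. Let $I$ be a set of $N$ such indices, and put
\[
\chi_n\triangleq\psi_n\prod_{m\in I\setminus\{n\}}\frac{\mu_m}{\mu_m-\mu_n}\quad(n\in I),\qquad\chi_n\triangleq0\quad(n\notin I).
\]
Lagrange interpolation at the nodes $(\mu_n)_{n\in I}$, evaluated at $0$, gives $\sum_n\chi_n\psi_n\mu_n^j=\delta_{j0}$ for $j<N$. By \eqref{eq:spec}, each factor in the product has modulus at most $CN/|m-n|$. Moreover,
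\begin{equation}\label{eq:fact}
\prod_{m\in I\setminus\{n\}}|m-n|\geq2^{1-N}(N-1)!,
\end{equation}
because the $j$-th smallest of these distances is at least $j/2$. Hence $|\chi_n|\leq(2CN)^{N-1}/(N-1)!\leq e^{2CN}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:speed}]
With a constant $\Gamma\geq1$ to be fixed below, let
\[
N\triangleq\lceil\ell\rceil+1,\qquad\rho\triangleq\eps C_1^{-N},\qquad\sigma\triangleq\Gamma N^2,\qquad h\triangleq\frac1{\Gamma N}.
\]
Then $N\geq2$ and $\Lambda\leq\Lambda/\eps\leq e^N$. At each time $kh$, $k=0,1,\dots$, apply Lemma~\ref{lem:test} to $b$, $w(kh)$, $p(kh)$, and set $d\triangleq\rho\chi$ on $[kh,(k+1)h)$. If the trajectory no longer exists, set $d\triangleq0$. By causality this defines a load, and $\|d\|\leq\eps$.

At most $1+\Gamma NT$ of these intervals meet $[0,T]$. After a translation in time, it therefore suffices to prove
\begin{equation}\label{eq:goal}
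\int_0^{t_1}|\omega|\,\d t\leq CN
\end{equation}
whenever $t_1\leq h$ and \eqref{eq:bounds} holds on $[0,t_1]$.

\emph{Step 1: a chain of scalar equations.} Let $y_j\triangleq\langle w,\A^j\psi\rangle$. For $j<N$ we have $\dot y_j=\langle p,\A^j\psi\rangle$, so \eqref{eq:modal} gives
\[
\ddot y_j+\lambda\dot y_j-\omega^2y_j=\rho\,\delta_{j0}-y_{j+1},\qquad y_j(0)=\dot y_j(0)=0 .
\]
For $s\geq0$, let $\Gr_sg$ be the solution of $\ddot y+\lambda\dot y-(\omega^2+s^2)y=g$ on $[0,t_1]$ with zero initial data. If $g\geq0$, then $y\geq0$ and $\dot y\geq0$, by Picard iteration in
\begin{equation}\label{eq:volterra}
\dot y(t)=\int_0^te^{-\lambda(t-r)}\big[(\omega^2+s^2)y+g\big](r)\,\d r .
\end{equation}
Setting $Y\triangleq\Gr_01$, we have
\begin{equation}\label{eq:y0}
y_0=\rho Y+(-1)^N\Gr_0^Ny_N,\qquad|y_N|\leq2\sqrt N\Lambda\mu_{4N}^N .
\end{equation}

\emph{Step 2: the load dominates.} The nonnegative function $Z\triangleq\Gr_\sigma1$ satisfies $Z=Y+\sigma^2\Gr_0Z$. Iterating this identity gives $Z\geq\sigma^{2N-2}\Gr_0^N1$. On the other hand, direct differentiation shows that
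\[
e^{\sigma t}Y=\Gr_\sigma\big[e^{\sigma t}(1+2\sigma\dot Y+\lambda\sigma Y)\big]\geq Z .
\]
Since $\sigma h=N$, we obtain $\Gr_0^N1\leq\sigma^{2-2N}e^NY$. Let $C_2$ be such that $\mu_{4N}\leq C_2N^4$ for all $N$. Using $\Gamma^{2-2N}\leq\Gamma^{-N}$ and $\Lambda\leq\rho(eC_1)^N$, we find
\[
|\Gr_0^Ny_N|\leq2N^{9/2}\Big(\frac{e^2C_1C_2}{\Gamma}\Big)^N\rho Y .
\]
Fix $\Gamma$, depending only on $C_1$ and $C_2$, so that the right-hand side is at most $\rho Y/2$ for all $N\geq2$. Then \eqref{eq:y0} gives $Y\leq2y_0/\rho\leq4\sqrt N\Lambda/\rho\leq e^{CN}$. By \eqref{eq:volterra}, $h\leq1$ and $|\omega|\leq e^N$, we also have $\dot Y\leq e^{CN}$.

\emph{Step 3: rotation makes $Y$ grow.} Let $t_0\triangleq1/\Lambda$. Times up to $t_0$ contribute at most $1$ to \eqref{eq:goal}, so we may assume $t_1>t_0$. By \eqref{eq:volterra}, $\dot Y(t)\geq e^{-\lambda}t$, and so $(Y\dot Y)(t_0)\geq c\Lambda^{-3}$. Furthermore,
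\[
\frac{\d}{\d t}(Y\dot Y)=\dot Y^2+\omega^2Y^2+Y-\lambda Y\dot Y\geq(2|\omega|-\lambda)Y\dot Y .
\]
Therefore
\[
2\int_{t_0}^{t_1}|\omega|\,\d t\leq\lambda+\log\frac{(Y\dot Y)(t_1)}{(Y\dot Y)(t_0)}\leq CN,
\]
which proves \eqref{eq:goal}.
\end{proof}

\begin{coro}[No robust global exponential stabilization]\label{co:slew}
Let $k\geq1$, $R\geq C_k$ and $T\triangleq c_kR/\log^2R$. For every causal controller starting from $[0,R,0,0]$, there is a load bounded by $R^{-k}$ such that, if the trajectory exists and stays in $\B_{R^k}$ on $[0,T]$, then $\theta\geq R/2$ on $[0,T]$. In particular, whatever $K,\gamma,\eps>0$ are, causal controllers cannot achieve
\[
\|x(t)\|_X\leq Ke^{-\gamma t}\|x(0)\|_X+K,\qquad t\geq0,
\]
for all initial states and all loads bounded by $\eps$.
\end{coro}

\begin{proof}
Apply Theorem~\ref{th:speed} with $\Lambda=CR^k$ and $\eps=R^{-k}$. Then $\ell\leq C_k\log R$, and the right-hand side of \eqref{eq:speed} is at most $R/2$. For large $R$, the displayed estimate would contradict the case $k=2$.
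\end{proof}

We now show that speeds of order $\ell^2$ can be sustained.

\begin{theo}[Optimality of the exponent]\label{th:sharp}
Let $N\geq1$ and $\nu\triangleq\sqrt{(\mu_N+\mu_{N+1})/2}$. For the initial data $w=\dot w=0$, $\omega=\nu$, there is a causal controller, realized by a locally square integrable torque, with the following property. For every load bounded by $e^{-CN}$, the trajectory is global and
\[
\|w(t)\|_{H^2}+\|\dot w(t)\|+|\omega(t)-\nu|\leq1,\qquad t\geq0 .
\]
\end{theo}

Here $\nu\asymp N^2$, and $\ell\asymp N$ for $\Lambda=\nu+1$ and $\eps=e^{-CN}$. Thus the factor $\ell^2$ in \eqref{eq:speed} cannot be replaced by any function that is $o(\ell^2)$.

\begin{proof}
We prescribe the acceleration in the form $\dot\omega=-\nu\upsilon$, where $\upsilon$ will be a linear feedback. Put $r\triangleq d+(\omega^2-\nu^2)w$ and $\eta_n\triangleq1-\mu_n/\nu^2$. Let $\zeta\in\R^{2N+1}$ consist of $\omega-\nu$ and the pairs $[\nu w_n,\dot w_n]/b_n$ for $n\leq N$. By \eqref{eq:second},
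\[
\dot\zeta=\nu(F\zeta+G\upsilon)+\tilde r,\qquad|\tilde r|\leq CN^2\|r\|,
\]
where $F=\operatorname{diag}(0,F_1,\dots,F_N)$, $G=[-1,G_1,\dots,G_N]$ and
\[
F_n=\begin{bmatrix}0&1\\\eta_n&-\lambda/\nu\end{bmatrix},\qquad G_n=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Note that $\|F\|\leq C$.

\emph{Step 1: controllability with cost $e^{CN}$.} For $m,n\leq N$, \eqref{eq:spec} gives $|\eta_n-\eta_m|\geq c|m-n|m^3/N^4$ and $\eta_m\geq c(N+1-m)/N$. By \eqref{eq:fact} and $N!\geq(N/e)^N$, the products
\[
\pi_0\triangleq\prod_{m\leq N}\eta_m,\qquad\pi_n\triangleq\prod_{m\leq N,\,m\neq n}(\eta_n-\eta_m)
\]
have modulus at least $e^{-CN}$. Let $q_m(s)\triangleq s^2+(\lambda/\nu)s-\eta_m$, so that $q_m(F_n)=(\eta_n-\eta_m)\operatorname{id}$. Set $Q_0\triangleq\prod_mq_m$ and $Q_n\triangleq s\prod_{m\neq n}q_m$.

The only nonzero entry of $Q_0(F)G$ is the first, which equals $\pm\pi_0$. The vectors $Q_n(F)G$ and $FQ_n(F)G$ are supported in the $n$-th block, where they equal $\pi_nF_nG_n$ and $\pi_nF_n^2G_n$. The matrix $[F_nG_n,F_n^2G_n]$ has bounded entries and determinant $\eta_n\geq c/N$. Hence every unit vector of $\R^{2N+1}$ is $Q(F)G$ for a polynomial $Q$ of degree at most $2N$ with coefficients bounded by $e^{CN}$. A bound of this form persists when $Q$ is expanded in powers of $s+2$. With $\hat F\triangleq F+2\operatorname{id}$, the matrix $\mathcal K\triangleq[G,\hat FG,\dots,\hat F^{2N}G]$ therefore satisfies $\|\mathcal K\|+\|\mathcal K^{-1}\|\leq e^{CN}$.

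\emph{Step 2: pole placement.} Let $g$ be the last row of $\mathcal K^{-1}$, and let $\mathcal P$ have rows $g\hat F^j$, $0\leq j\leq2N$. This is the usual transformation to controller form \cite{Kai80}. Its inverse is $\mathcal K$ times the triangular Hankel matrix of the coefficients of the characteristic polynomial of $\hat F$. Thus $\|\mathcal P\|+\|\mathcal P^{-1}\|\leq e^{CN}$. The feedback $\upsilon\triangleq-g\hat F^{2N+1}\zeta$ turns $F$ into $\mathcal P^{-1}(\Sigma-2\operatorname{id})\mathcal P$, where $\Sigma$ is the nilpotent shift. Since $\|\Sigma\|=1$ and $\zeta(0)=0$,
\[
|\zeta(t)|+|\dot\omega(t)|\leq e^{CN}\sup_{[0,t]}\|r\| .
\]

\emph{Step 3: the full system.} The closed loop is a locally Lipschitz perturbation of the clamped beam equation, so it has a unique maximal solution. For $n>N$ we have $\mu_n-\nu^2\geq(\mu_n-\mu_N)/2\geq c\mu_n/N\geq c$. By \eqref{eq:osc} and Minkowski's inequality, these modes contribute at most $C\sqrt N\sup_{[0,t]}(\|r\|+|\dot\omega|)$ to $\|w\|_{H^2}+\|\dot w\|$.

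Let $m(t)$ be the supremum over $[0,t]$ of the quantity to be bounded, and suppose $\|d\|\leq\eps$. We have shown that $m\leq K(\eps+m^2)$ as long as $m\leq1$, with $K=e^{CN}$. If $\eps\leq1/(8K^2)$, continuity and $m(0)=0$ give $m\leq2K\eps<1$. In particular, the solution is global.

Finally, the motion is produced by $\tau=\dot\omega-\sum_n\mu_nb_nw_n$. This series converges in $L^2_{\mathrm{loc}}$ by Duhamel's formula and the upper bound in Ingham's inequality \cite{Ing36}, because the frequencies $\sqrt{\mu_n}$ are separated and $\sqrt{\mu_n}\,b_n$ is constant.
\end{proof}

\section{Semiglobal decay rates and the nonlinear Sylvester equation}\label{sec:rate}

A \emph{pre-stabilizer} is a locally Lipschitz map $\Phi:X\to\R$. With $\tau=\Phi(x)+u$, the plant takes the semilinear form
\[
\dot x=Ax+f(x)+Bu+[0,0,d,0],
\]
where $A$ is the generator used in \cite[Section 5]{VBP23}, $f$ is locally Lipschitz and $Bu=[0,0,0,u]$. The forwarding design adds the integrator $\dot z=\theta$ and sets $u=B^*\d\M(x)^*[z-\M(x)]$, where $\M\in\C^1(X,\R)$ vanishes at $0$ and solves the nonlinear Sylvester equation
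\begin{equation}\label{eq:syl}
\d\M(x)[Ax+f(x)]=\theta,\qquad x\in\D(A).
\end{equation}

The following is the strict inequality of \cite[Assumption 1]{VBP23} on a ball. We keep track of its constants and add a bound on the gradient.

\begin{as}[ISS on $\B_R$ with constant $m\geq1$ and rate $\alpha\geq0$]\label{as:ISS}
There is $V\in\C^1(X,\R)$ such that, on $\B_R$,
\[
m^{-1}\|x\|_X^2\leq V(x)\leq m\|x\|_X^2,\qquad\|\d V(x)\|\leq m\|x\|_X,
\]
and, for all $x\in\D(A)\cap\B_R$ and $u\in\R$,
\[
\d V(x)[Ax+f(x)+Bu]\leq-\alpha V(x)+mu^2 .
\]
\end{as}

The functionals constructed for the beam in \cite{VBP23} are small quadratic perturbations of the energy, and they satisfy these conditions with $m$ independent of $R$. We ask how large $\alpha$ can be for fixed $m$ as $R\to+\infty$.

\begin{rem}
Differential inequalities along mild solutions are meant in integrated form. They are obtained by approximation with piecewise constant inputs and initial data in $\D(A)$.
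\end{rem}

\begin{theo}[Limits valid for every pre-stabilizer]\label{th:limit}
Suppose that a pre-stabilizer satisfies Assumption~\ref{as:ISS} with $R\geq C_m$. Then
\[
\alpha\leq C_m\frac{\log^2R}{R},
\]
and every solution $\M\in\C^1(X,\R)$ of \eqref{eq:syl} satisfies
\[
\sup_{x\in\B_R}\|\d\M(x)\|\geq c_m\frac{R}{\log^2R}.
\]
The constants do not depend on the pre-stabilizer.
\end{theo}

\begin{proof}
Let $r\triangleq R/(2m)$, $x(0)\triangleq[0,r,0,0]$ and $u\triangleq0$. Take the load given by Theorem~\ref{th:speed} for $\eps=R^{-2}$ and $\Lambda=CR$, with $C$ such that \eqref{eq:bounds} holds in $\B_R$. While $x\in\B_R$, we have $\dot V\leq-\alpha V+m/R$. For $t\leq R$ this gives
\begin{equation}\label{eq:decay}
\|x(t)\|_X^2\leq m^2(e^{-\alpha t}r^2+1)\leq R^2/2 .
\end{equation}
So the solution exists and stays in $\B_R$ on $[0,R]$. Let $T\triangleq cr/\log^2R\leq R$, with $c$ so small that the right-hand side of \eqref{eq:speed} is at most $r/2$ for $R\geq C_m$. Then $\theta\geq r/2$ on $[0,T]$. If $r^2\geq8m^2$, comparison with \eqref{eq:decay} yields $e^{\alpha T}\leq8m^2$. This is the first claim.

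Along the same solution, \eqref{eq:syl} gives
\[
\frac{rT}2\leq\int_0^T\theta\,\d t=\M(x(T))-\M(x(0))-\int_0^T\d\M(x)[0,0,d,0]\,\d t\leq3R\sup_{\B_R}\|\d\M\|,
\]
which is the second claim.
\end{proof}

\begin{rem}
The second claim allows $\alpha=0$. Hence $\M$ is not globally Lipschitz whenever the non-strict functional of \cite[Assumption 1]{VBP23} has a linearly bounded gradient, as the energy does. The Lipschitz requirement in \cite[Remark 3]{VBP23} fails for every such design.
\end{rem}

To see that the bound on $\alpha$ is optimal up to the logarithm, consider
\[
\Phi_\kappa(x)\triangleq-\theta-\omega-\omega\langle w,p\rangle-\lambda\langle b,p\rangle-\kappa\|w\|^2\omega,\qquad\kappa\in\{0,1\}.
\]
The pre-stabilizer of \cite{VBP23} is $\Phi_0$.

\begin{theo}[Attainable rates]\label{th:attain}
There is $m\geq1$ such that, for all $R\geq1$, Assumption~\ref{as:ISS} holds for $\Phi_0$ with $\alpha=c/R^2$ and for $\Phi_1$ with $\alpha=c/R$. For $\Phi_1$, a single functional serves for all $R$ and satisfies
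\begin{equation}\label{eq:globalISS}
\dot V\leq-\frac{cV}{1+\sqrt V}+C(u^2+\|d\|^2)
\end{equation}
on all of $X$. In particular, $\Phi_1$ makes the beam ISS with respect to $u$ and $d$.
\end{theo}

\begin{proof}
As in \cite{VBP23}, we perturb the energy $E\triangleq\|x\|_X^2/2$. Let $W\triangleq\langle p,w\rangle+\lambda\|w\|^2/2$. From \eqref{eq:beam},
\begin{align}
\dot E&=-\lambda\|p\|^2-(1+\kappa\|w\|^2)\omega^2+u\omega+\langle p,d\rangle,\label{eq:E}\\
\dot W&=\langle p,\dot w\rangle-\|w_{\xi\xi}\|^2+\omega^2\|w\|^2+\langle w,d\rangle,\notag\\
\dot J&=-\theta-\omega\langle w,\dot w\rangle-\lambda\langle b,p+\dot w\rangle-(1+\kappa\|w\|^2)\omega+u+\langle b,d\rangle.\label{eq:Jcl}
\end{align}
Put $\Delta\triangleq\|p\|^2+(1+\kappa\|w\|^2)\omega^2$ and $I\triangleq u^2+\|d\|^2$. Then $\dot E\leq-c\Delta+CI$ and $\|\dot w\|^2+J^2\leq C\Delta$.

Let $\kappa=0$. On $\B_R$, both $\omega^2\|w\|^2$ and $|\theta\omega\langle w,\dot w\rangle|$ are at most $CR^2\Delta$. Young's inequality gives
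\[
\frac{\d}{\d t}(W+\theta J)\leq-\tfrac12\|w_{\xi\xi}\|^2-\tfrac12\theta^2+CR^2\Delta+CI .
\]
So $V\triangleq E+\delta R^{-2}(W+\theta J)$ has the required properties, for a small $\delta>0$ independent of $R$.

Let $\kappa=1$. Now $\omega^2\|w\|^2\leq\Delta$ everywhere, so $\dot W\leq-\|w_{\xi\xi}\|^2/2+C(\Delta+I)$. The function $s(\theta)\triangleq\theta/\sqrt{1+\theta^2}$ satisfies $|s|\leq1$, $0<s'\leq1$ and $s^2\leq\theta s$. Since $|\omega\langle w,\dot w\rangle|\leq C\Delta$ and $|\omega|\|w\|^2\leq\|w\|^2+\Delta$, we get
\[
\frac{\d}{\d t}(sJ)\leq-\tfrac12\theta s+\|w\|^2+C(\Delta+I).
\]
For small $\delta>0$, the functional $V\triangleq E+\delta W+\delta^2sJ$ satisfies $V\asymp\|x\|_X^2$, $\|\d V(x)\|\leq C\|x\|_X$ and
\[
\dot V\leq-c(\Delta+\|w_{\xi\xi}\|^2+\theta s)+CI .
\]
This implies \eqref{eq:globalISS}, and hence the rate $c/R$ on $\B_R$.
\end{proof}

\begin{rem}
The extra term in $\Phi_1$ is cubic and dissipative. It changes neither the linearization at $0$ nor the validity of the energy inequality, so the forwarding step of \cite{VBP23} applies as before. Also, let $u=0$ and $\|d\|\leq1$. By \eqref{eq:globalISS}, solutions starting in $\B_R$ stay in $\B_{CR}$ and reach a fixed ball in time $O(R)$. The time in Corollary~\ref{co:slew} is therefore also optimal up to the factor $\log^2R$.
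\end{rem}

\section{Application to the original pre-stabilizer}\label{sec:orig}

In this section $\Phi=\Phi_0$ and $d=0$. The mechanism behind both results is that, when the first mode is large, the joint can remain locked at one of the speeds $\pm\oc$. The elastic and centrifugal forces then cancel, and very little energy is dissipated. We write $a\triangleq w_1$, so that
\begin{equation}\label{eq:low}
\dot\theta=\omega,\qquad\dot a=p_1-b_1\omega,\qquad\dot p_1=(\omega^2-\mu_1)a-\lambda\dot a .
\end{equation}
The next lemma is proved in Appendix~\ref{sec:app}.

\begin{lem}\label{lem:swing}
For every $\delta>0$, there are a locally Lipschitz function $\omega$ and a solution of \eqref{eq:low} on $\R^+$ such that:
\begin{enumerate}
\item[(i)] $\omega$, $p_1$ and $u_1\triangleq\dot\omega+\theta-\mu_1b_1a+a\omega p_1$ are bounded;
\item[(ii)] $\sup_t\int_t^{t+1}|\omega^2-\mu_1|\leq\delta$ and $\sup_t\int_t^{t+1}|\dot\omega|<+\infty$;
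\item[(iii)] $\mu_1a(t)^2+\theta(t)^2\geq t$ for all $t\geq0$.
\end{enumerate}
\end{lem}

\begin{theo}[Failure of ISS]\label{th:notISS}
For $\Phi_0$, there are an initial state and an input $u\in L^\infty(\R^+)$ such that $\|x(t)\|_X^2\geq t$ for all $t\geq0$. If $\Phi_0$ satisfies Assumption~\ref{as:ISS} with $R\geq C_m$, even without the gradient bound, then $\alpha\leq Cm^2/R^2$.
\end{theo}

In particular, the strict inequality of \cite[Assumption 1]{VBP23} cannot hold on all of $X$ for this design, for any quadratic-like functional.

\begin{proof}
Take $\omega,\theta,a,p_1$ from Lemma~\ref{lem:swing}. For $n\geq2$, let $w_n$ solve \eqref{eq:second} with zero initial data, that is,
\[
\ddot w_n+\lambda\dot w_n+(\mu_n-\mu_1)w_n=(\omega^2-\mu_1)w_n-b_n\dot\omega,
\]
and let $p_n\triangleq\dot w_n+b_n\omega$. Put $\rho_n\triangleq\sqrt{\mu_n}|w_n|+|\dot w_n|$. Since $\mu_n-\mu_1\asymp\mu_n$, \eqref{eq:osc} and (ii) give
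\[
\sup_{[0,t]}\rho_n\leq C\delta\sup_{[0,t]}\rho_n+Cb_n\sup_s\int_s^{s+1}|\dot\omega| .
\]
Fix $\delta$ with $C\delta\leq1/2$. Then $\rho_n\leq Cb_n$ on $\R^+$, and \eqref{eq:modal} gives $|\dot p_n|\leq C\sqrt{\mu_n}\,b_n\leq C$. As $\sum_nb_n<+\infty$, the modes define a trajectory $x\in\C(\R^+,X)$ for which $p$ and $\dot w$ are bounded in $H$ and $J$ is locally Lipschitz.

Define $u$ by \eqref{eq:Jcl} with $\kappa=0$, so that $x$ is the solution with input $u$. Using \eqref{eq:low}, we find
\[
u=u_1-\lambda b_1\dot a+\sum_{n\geq2}(b_n\dot p_n+\omega w_n\dot w_n)+\lambda\langle b,p+\dot w\rangle+\omega .
\]
Every term is bounded, and (iii) gives $\|x(t)\|_X^2\geq t$.

Now suppose that Assumption~\ref{as:ISS} holds with $\alpha>0$ and $R^2\geq8m^2\|x(0)\|_X^2$. At the first time when $\|x\|_X=R/2$,
\[
\frac{R^2}{4m}\leq V(x)\leq m\|x(0)\|_X^2+\frac m\alpha\|u\|_{L^\infty}^2 .
\]
Hence $\alpha\leq8m^2\|u\|_{L^\infty}^2/R^2$.
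\end{proof}

Our last result involves no disturbance.

\begin{theo}[Failure of global exponential stability]\label{th:notGES}
For $\Phi_0$, neither the beam with $u=0$ nor the forwarding loop on $X\times\R$ is globally exponentially stable.
\end{theo}

\begin{proof}
Let $u=0$, fix $T>0$, and start from $[Re_1,0,\oc b,\oc]\in\D(A)$ with $R$ large. The solution is classical, and it is global by \eqref{eq:E}. By \eqref{eq:hub} and \eqref{eq:low}, the vector $y\triangleq[\omega-\oc,p_1-b_1\oc]$ satisfies $y(0)=0$ and $\dot y=a\Psi(y)+g$, where
\[
\Psi(y)\triangleq\begin{bmatrix}\mu_1b_1-\omega p_1\\\omega^2-\mu_1\end{bmatrix},\qquad
g\triangleq\begin{bmatrix}\sum_{n\geq2}(\mu_nb_nw_n-\omega w_np_n)-\theta-\omega-\lambda\langle b,p\rangle\\-\lambda\dot a\end{bmatrix}.
\]
We have $\Psi(0)=0$, and $\d\Psi(0)$ has trace $-b_1\oc<0$ and determinant $2\mu_1>0$. So there are a scalar product on $\R^2$ and a constant $\delta>0$ such that $\langle y,\Psi(y)\rangle_*\leq-c|y|_*^2$ for $|y|_*\leq\delta$.

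Consider the largest interval $[0,t_1]\subset[0,T]$ on which $|y|_*\leq\delta$. On it, $|a-R|+|\theta|\leq C_T$. For large $R$, the derivative of $|y|_*$ is thus at most $-cR|y|_*+C|g|$. Since $|\dot\omega|\leq CR|y|_*+|g|$, it follows that
\begin{equation}\label{eq:lock}
|y(t)|_*\leq\frac CR\sup_{[0,t]}|g|,\qquad\int_0^t|\dot\omega|\leq C\int_0^t|g| .
\end{equation}
For $n\geq2$, energy estimates in \eqref{eq:modal} and \eqref{eq:second} give, respectively,
\[
\sqrt{\mu_n}|w_n|+|p_n|\leq C_T,\qquad\sqrt{\mu_n}|w_n|\leq C_Tb_n\int_0^t|\dot\omega| .
\]
The first one uses that $\sqrt{\mu_n}\,b_n$ is constant, and it bounds $\sum_{n\geq2}w_np_n$ and $\langle b,p\rangle$. The second one bounds $\sum_{n\geq2}\mu_nb_nw_n$. Hence $|g(t)|\leq C_T(1+\int_0^t|g|)$, and $|g|\leq C_T$ by Gr\"onwall's lemma. By \eqref{eq:lock}, $t_1=T$ for large $R$. Then $a(T)\geq R-C_T$, and so
\begin{equation}\label{eq:ratio}
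\|x(T)\|_X/\|x(0)\|_X\to1\qquad\text{as }R\to+\infty .
\end{equation}
As $T$ is arbitrary, the first claim follows.

The same $x$, together with $z=\M(x)$, solves the forwarding loop. Since $\|x\|_X$ does not increase, $|z(0)|\leq|z(T)|+T\|x(0)\|_X$. Global exponential stability would give $K,\gamma>0$, independent of $T$ and $R$, such that
\[
\|x(T)\|_X+|z(T)|\leq Ke^{-\gamma T}\big((1+T)\|x(0)\|_X+|z(T)|\big).
\]
If $K(1+T)e^{-\gamma T}\leq1/2$, this contradicts \eqref{eq:ratio}.
\end{proof}

\section{Concluding remarks}

For the rotating beam, the semiglobal form of the ISS hypothesis in \cite{VBP23} is forced by the plant. Within Assumption~\ref{as:ISS} with a fixed constant $m$, the rate $R^{-2}$ of the original design can be raised to $R^{-1}$, and no pre-stabilizer improves on that power.

Two questions remain open. The factor $\log^2R$ separates Theorems~\ref{th:limit} and~\ref{th:attain}. Also, the load in Theorem~\ref{th:speed} varies in time and is adapted to the controller, so we have not excluded a feedback that is globally exponentially stabilizing only in the absence of loads. Finally, all our results concern the equations \eqref{eq:beam}. At high speeds or large deflections, a physical beam would require a richer model.

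\appendix

\section{Proof of Lemma~\ref{lem:swing}}\label{sec:app}

The solution consists of long swings at speed close to $\pm\oc$, separated by fast reversals. The reversals follow a heteroclinic orbit, which is why they need only a bounded input.

\emph{Step 1: the reversal profile.} Let $[\Omega,P]$ solve
\[
\Omega'=1-\Omega P,\qquad P'=\Omega^2-\mu_1,\qquad\Omega(0)=P(0)=0,
\]
where a prime denotes $\d/\d s$. By uniqueness, this solution is odd. Since $\Omega'=1$ whenever $\Omega=0$, we have $\Omega>0$ for $s>0$. The function $\Omega^2/2-\mu_1\log\Omega+(P-1/\oc)^2/2$ is proper on $\{\Omega>0\}$, and its derivative along the solution is $(\Omega^2-\mu_1)(1/\Omega-1/\oc)\leq0$. So the solution is global and, by LaSalle's principle, tends to $\pm[\oc,1/\oc]$ as $s\to\pm\infty$. The linearization at $[\oc,1/\oc]$ has trace $-1/\oc$ and determinant $2\mu_1$. The convergence is therefore exponential in $\C^1$, at some rate $\gamma>0$.

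Given a large number $a_*$, let $S\triangleq1+\gamma^{-1}\log a_*$. A cutoff on $S-1\leq|s|\leq S$ produces smooth functions $[\Omega_*,P_*]$ that equal $\pm[\oc,1/\oc]$ for $\pm s\geq S$, are bounded in $\C^1$ uniformly in $a_*$, and satisfy
\begin{gather}
\Omega_*'=1-\Omega_*P_*+O(1/a_*),\qquad P_*'=\Omega_*^2-\mu_1+O(1/a_*),\label{eq:prof}\\
\int_\R\big(|\Omega_*'|+|\Omega_*^2-\mu_1|\big)\,\d s\leq C.\label{eq:profint}
\end{gather}

\emph{Step 2: one swing.} Let $k\geq1$ be a constant to be fixed in Step 3. In this step, $a_*$ is large in terms of $k$, and the implied constants do not depend on $k$ or $a_*$. Put $r\triangleq\mu_1b_1-\theta/a$. Suppose that $a(t_0)=a_*$ and $r(t_0)=\sigma\in\{-1,1\}$. For $t\geq t_0$, close the system \eqref{eq:low} by setting
\begin{equation}\label{eq:law}
s\triangleq-S+\int_{t_0}^ta,\qquad\eta\triangleq p_1-\sigma rP_*(s)-\frac ka,\qquad\omega\triangleq\sigma\Omega_*(s)(1-\eta).
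\end{equation}
Let $Q\triangleq\mu_1a^2+\theta^2=a^2(\mu_1+(\mu_1b_1-r)^2)$. We follow the solution up to the first time $t_1$ at which one of the conditions
\[
-1<\sigma r<2,\qquad|\eta|<1/2,\qquad Q(t_0)/2<Q<2Q(t_0)
\]
fails. Until then $a\asymp a_*$, the quantities $\omega$, $p_1$, $\dot a$ are $O(1)$, and
\begin{equation}\label{eq:r}
a\dot r=-\omega+(\theta/a)\dot a=O(1).
\end{equation}

The phase $s\leq S$ lasts for a time $O(a_*^{-1}\log a_*)$, so $r-\sigma=O(1/a_*)$ during it. Afterwards $\Omega_*'=P_*'=0$. Thus $(r-\sigma)\Omega_*'$ and $(r-\sigma)P_*'$ are $O(1/a_*)$ throughout. From \eqref{eq:low} and \eqref{eq:prof},
\begin{equation}\label{eq:eta}
\dot\eta=a(\omega^2-\mu_1-\sigma rP_*')+O(1)=-a\Omega_*^2(2-\eta)\eta+O(1).
\end{equation}
Integrating in the variable $s$, with $2-\eta\geq1$ and \eqref{eq:profint}, we get
\begin{equation}\label{eq:etabound}
|\eta(t)|\leq Ce^{-\mu_1(s+S)}|\eta(t_0)|+\frac{C_3}{a(t)}
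\end{equation}
for a constant $C_3$ that does not depend on $\eta(t_0)$.

Assume from now on that $|\eta(t_0)|\leq2C_3/a_*$. Then $\eta=O(1/a_*)$, and $\dot\eta=O(1)$ by \eqref{eq:eta}. Hence \eqref{eq:law} gives
\begin{equation}\label{eq:om}
\omega^2=\Omega_*^2+O(1/a_*),\qquad\dot\omega=\sigma a\Omega_*'+O(1),\qquad a\omega p_1=ar\Omega_*P_*+k\omega+O(1).
\end{equation}
By \eqref{eq:prof},
\begin{equation}\label{eq:u1}
u_1=\dot\omega-ar+a\omega p_1=a(\sigma-r)\Omega_*'+k\omega+O(1)=k\omega+O(1).
\end{equation}
The energy $E_1\triangleq(Q+p_1^2+\omega^2)/2$ therefore satisfies
\begin{equation}\label{eq:E1}
\dot E_1=\omega u_1-\lambda p_1\dot a=k\omega^2+O(1).
\end{equation}

For $s\geq S$, we have $\omega=\sigma\oc+O(1/a_*)$ and $\dot a=-\sigma\theta/(a\oc)+O(k/a_*)$. So \eqref{eq:r} becomes
\[
\sigma a\dot r=-\oc-\frac{\theta^2}{a^2\oc}+O(k/a_*).
\]
After the reversal, $\sigma r$ thus decreases at a rate of order $1/a_*$. It follows that $\sigma r$ stays away from $2$ and that $t_1-t_0=O(a_*)$. By \eqref{eq:E1}, $Q$ changes only by $O(ka_*)$, whereas $Q(t_0)\asymp a_*^2$. Since also $\eta=O(1/a_*)$, the swing must end with $r(t_1)=-\sigma$. Then \eqref{eq:r} gives $t_1-t_0\asymp a_*$ and $s(t_1)+S\asymp a_*^2$. In particular $s(t_1)>S$, and \eqref{eq:etabound} yields $|\eta(t_1)|\leq2C_3/a(t_1)$.

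\emph{Step 3: iteration.} At $t_1$, start a new swing with $-\sigma$ in place of $\sigma$ and $a(t_1)$ in place of $a_*$. At that time, the old and the new versions of \eqref{eq:law} both give $\eta=p_1+1/\oc-k/a$ and $\omega=\sigma\oc(1-\eta)$. So $\omega$ is continuous, and the hypothesis on $\eta$ holds again.

Fix $k$ so large that \eqref{eq:E1} implies $\dot E_1\geq2-k|\omega^2-\mu_1|$. By \eqref{eq:profint} and \eqref{eq:om}, on any subinterval $I$ of a swing,
\begin{equation}\label{eq:local}
\int_I|\omega^2-\mu_1|\,\d t\leq\frac{C(1+|I|)}{a_*},\qquad\int_I|\dot\omega|\,\d t\leq C(1+|I|).
\end{equation}
For large $a_*$, each swing thus lasts at least two units of time and satisfies $E_1(t)\geq E_1(t_0)+t-t_0-1$. Over a full swing, $E_1$ increases by at least half its duration. Since $E_1\asymp a^2$ at the junctions, all successive values of $a_*$ are at least $c\,a(0)$.

Start with $r(0)=1$, $\eta(0)=0$ and $a(0)$ large. Then the construction continues for all time, and $E_1(t)\geq E_1(0)+t/2-1$. As $Q=2E_1+O(1)$, this gives (iii). Item (i) follows from \eqref{eq:u1} and the bounds of Step 2. Item (ii) follows from \eqref{eq:local} when $a(0)$ is large in terms of $\delta$. \qed

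\end{document}
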